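# Running a Belief State Transformer as a Recurrent Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Belief State Transformer (BST) compresses a prefix into one latent, but it needs the whole prefix to compute the next latent. We show that its two heads already define a recurrent update. The update imagines a future from the current latent, reconstructs a past that fits this future, and encodes that past.

The guarantee covers every distribution over fixed-length sequences on a finite vocabulary and every setting of the weights. Let $L$ be the excess loss summed over all prefix–suffix pairs. Suppose the future narrows the belief state down to $n$ candidates, up to a summed squared Hellinger error $\gamma$. Then the recurrent model has total variation error at most $16\sqrt{L+\gamma+\delta}$. It stores only one latent and the position between tokens, and needs no training. Each update makes a number of BST calls polynomial in $n$, the length, the vocabulary size and $1/\delta$.

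For conversions that treat the networks as black boxes, $\Omega(\sqrt n)$ calls are necessary in the worst case. With a forward-only decoder, exponentially many calls can be necessary even when $n=1$. We also prove a square-root error bound for learned, sampled latent transitions, and show that the summed loss cannot be replaced by the average loss.

## 1 Introduction

In filtering and control, a belief state does two jobs. It predicts the future, and it is updated from each new observation so that the history can be discarded. The Belief State Transformer of Hu et al. (2025) addresses the first job: at the exact optimum of its objective, the forward latent determines the law of the entire future. That latent is still computed by attending to the whole history. Has such a model also learned how its state evolves?

Later work trains a separate network for the second job (Teoh et al., 2025; Kumar and Isola, 2026). The supporting theory concerns ideal models, and learned updates are observed to drift. There are two difficulties. Computing a summary from a prefix may be easy while updating the summary is hard. Also, a recurrent model consumes its own errors, whereas the training loss measures only latents computed from real prefixes.

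We set up the problem in Section 2 and address both difficulties in Section 3. Theorem 1 turns any BST into a recurrent model on its own latent space, with an error controlled by the summed BST loss. It assumes no mixing, observability or Lipschitz condition. The cost depends on how ambiguous the belief state remains *after the future has been seen*. This ambiguity can be zero even when there are exponentially many belief states. The main analytic step writes the accuracy of the recurrent model as a product of positive contractions, to which the quantum union bound applies.

Section 4 applies the same step to an update fitted by one-step maximum likelihood. Sampling from such an update does not amplify its training error.

Section 5 gives the limits. For black-box conversions, a polynomial dependence on the ambiguity is unavoidable. Two-sided modeling also matters: an exact belief-state encoder with a forward-only decoder can be exponentially hard to make recurrent, on data for which every sufficiently accurate BST is easy. Finally, a small average loss guarantees nothing, so our bounds are informative only when the summed loss is small.

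Together, these results determine the worst-case number of calls needed to make an accurate BST recurrent, up to a polynomial.

## 2 Belief States and Recurrence

Let $X=X_{1:T}$ have law $P$ on sequences over a vocabulary of size $V$. For a prefix $u$ with $P(u)>0$, let $p_u$ be the conditional law of the rest of the sequence. Logarithms are natural. We write

$$\mathrm{BC}(p,r)=\langle\sqrt p,\sqrt r\rangle,\qquad h^2(p,r)=\|\sqrt p-\sqrt r\|^2=2-2\,\mathrm{BC}(p,r).$$

We use the standard inequalities $h^2\le\mathrm{KL}$, $\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker).

### 2.1 The Model and Its Loss

A BST has a prefix encoder $\mathsf F$, a suffix encoder $\mathsf B$, and two heads. Given the two latents, $\mathsf T_{\rm next}$ predicts the first token of the gap between prefix and suffix, and $\mathsf T_{\rm prev}$ predicts the last. All four maps are arbitrary, and the heads may be told the two lengths. A *call* is one evaluation of one of the maps.

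Iterating the heads gives a decoder for a future $y=y_{t+1:T}$ and a *retrodictor* for a past $u=u_{1:t}$:

$$D_t(y\mid z)=\prod_{j=t+1}^T\mathsf T_{\rm prev}\big(y_j\mid z,\mathsf B(y_{j+1:T})\big),\qquad R_t(u\mid y)=\prod_{i=1}^t\mathsf T_{\rm next}\big(u_i\mid \mathsf F(u_{1:i-1}),\mathsf B(y)\big).$$

Each can be sampled or evaluated with $O(T)$ calls. We abbreviate $D_u=D_t(\cdot\mid\mathsf F(u))$.

The **summed excess loss** $L$ is the expected KL divergence from the true conditional to the head's prediction, summed over both heads and all pairs $(X_{1:i},X_{j+1:T})$ with $0\le i<j\le T$. The ideal BST of Hu et al. has $L=0$. We assume $L<\infty$. Group the Prev terms by prefix and the Next terms by suffix. The chain rule gives

$$L=\sum_{t=0}^{T-1}\varepsilon_t+\sum_{t=1}^{T}\rho_t,\tag{1}$$

where

$$\varepsilon_t=\mathbb E\,\mathrm{KL}\big(p_{X_{1:t}}\,\|\,D_{X_{1:t}}\big),\qquad \rho_t=\mathbb E\,\mathrm{KL}\big(P(X_{1:t}=\cdot\mid X_{t+1:T})\,\|\,R_t(\cdot\mid X_{t+1:T})\big).$$

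In particular, $\rho_T$ is the summed excess loss of ordinary next-token prediction with an empty suffix.

### 2.2 Recurrent Inference

**Definition 1 (Recurrent model).** A recurrent model has finitely many states, an initial state $s_0$, readouts $q_t(a\mid s)$ and randomized updates $K_t(s'\mid s,a)$. Its *reading law* and *generating law* are

$$\mu(x,s)=P(x)\prod_{t<T}K_t(s_t\mid s_{t-1},x_t),\qquad \nu(x,s)=\prod_{t\le T}q_t(x_t\mid s_{t-1})\prod_{t<T}K_t(s_t\mid s_{t-1},x_t).$$

Its error is $\mathrm{err}=\mathrm{TV}(\mu,\nu)$.

The model knows the position $t$. Its memory is the state kept between tokens, and scratch space within an update is not counted. A small error has three consequences.

1. **Generation.** Generated sequences are within $\mathrm{err}$ of $P$ in total variation.
2. **Belief tracking.** Let the model read $t$ real tokens and generate the rest. This experiment is within $\mathrm{err}$ of $\nu$, hence within $2\,\mathrm{err}$ of $\mu$. So the continuation generated from $s_t$ has expected total variation distance at most $2\,\mathrm{err}$ from $p_{X_{1:t}}$.
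3. **Determinism.** Draw a table entry $f_t(s,a)\sim K_t(\cdot\mid s,a)$ independently for every $(t,s,a)$. The resulting deterministic model has expected error $\frac12\sum_{x,s}\prod K_t\cdot|P(x)-\prod q_t|=\mathrm{err}$. Some deterministic update is therefore at least as accurate.

A **latent recurrence** for a BST is a recurrent model whose states are forward latents, with $z_0=\mathsf F(\emptyset)$ and the usual readout $q_t(a\mid z)=\mathsf T_{\rm next}(a\mid z,\mathsf B(\emptyset))$. Only its update is left to choose. The updates cancel in the ratio $\mu/\nu$, so every latent recurrence satisfies

$$\mathrm{err}=\mathbb E_\nu\,\varphi,\qquad \varphi(x,z)=\Big(1-\frac{P(x)}{\prod_t q_t(x_t\mid z_{t-1})}\Big)_+\in[0,1].\tag{2}$$

The function $\varphi$ is the same for all updates. We set it to zero when the denominator vanishes.

### 2.3 How Much Does the Future Reveal?

**Definition 2 (Cryptic residual).** For an integer $n\ge1$, let

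$$\gamma_t(n)=\min_{c_1,\dots,c_n}\ \mathbb E\min_{i\le n}h^2\big(p_{X_{1:t}},\,c_i(X_{t+1:T})\big),\qquad \gamma(n)=\sum_{t=1}^{T-1}\gamma_t(n),$$

where each $c_i$ maps a future to a distribution over futures.

Thus $\gamma(n)=0$ when the observed future always leaves at most $n$ possibilities for the belief $p_{X_{1:t}}$. This is a list-size version of the *crypticity* of Crutchfield, Ellison and Mahoney (2009). It depends only on $P$.

If $\mathsf F$ takes at most $M$ values at each length, then listing all decoded laws gives $\gamma(M)\le L$. Much shorter lists can suffice. The following sources can have exponentially many belief states, yet both have $\gamma(1)=0$.

- **Uniform balanced bracket strings**, with several bracket types. The belief is determined by the stack, and the future reveals the stack.
- **A random walk on a finite group, followed by its endpoint.** During the walk, the belief is determined by the current position. Undoing the remaining steps from the endpoint recovers that position. After the walk, the future is deterministic.

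## 3 Recurrence by Retrodiction

### 3.1 The Update

To extend a latent $z$ by a token $a$, we would like to append $a$ to the prefix and apply $\mathsf F$. The prefix is gone, but any prefix with the same belief would serve. We look for one by imagining a future and asking which pasts could have led to it.

When $\gamma(1)=0$ and the BST is ideal, any such past works. In general we must select a past whose predictions match our own. We do this by comparing both with a random set of landmarks.

> **Algorithm 1: Update at position $t$, from latent $z$ and token $a$**
>
> *Parameters:* $\theta=\delta/T$, $\ J=\lceil n/\theta\rceil$, $\ k=\lceil J/\theta^2\rceil$, $\ N=\lceil (J+V)/\theta\rceil$.
>
> 1. **Imagine.** Sample from $D_{t-1}(\cdot\mid z)$ until the sample starts with $a$. Let $Y$ be its remaining tokens.
> 2. **Place landmarks.** Draw independent pasts $C_1,\dots,C_J\sim R_t(\cdot\mid Y)$. For each $i$, draw independent futures $Y_{i1},\dots,Y_{ik}\sim D_{C_i}$. For any latent $z'$ and token $a'$, let $\mathrm{cell}(z',a')$ be the smallest $i$ maximizing
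> $$\sum_{l=1}^k\sqrt{D_{t-1}(a'Y_{il}\mid z')\,/\,D_{C_i}(Y_{il})}.$$
> 3. **Retrodict.** Sample $u\sim R_t(\cdot\mid Y)$ until $\mathrm{cell}(\mathsf F(u_{1:t-1}),u_t)=\mathrm{cell}(z,a)$. Return $\mathsf F(u)$.
>
> If either loop fails $N$ times, return the latent of a fixed prefix of length $t$.

**Theorem 1.** *For every $P$, every BST, every $n\ge1$ and every $\delta\in(0,1)$, the latent recurrence defined by Algorithm 1 satisfies*

$$\mathrm{err}\le16\sqrt{L+\gamma(n)+\delta}.$$

*Each update makes $O\big(n^2(n+V)T^7/\delta^6\big)$ calls.*

The algorithm needs no data and no knowledge of the lists in Definition 2. Its call count does not depend on the number of distinct latents, so irrelevant information in them is harmless. The polynomial is far too large for practical use, and we have not optimized it.

The square root cannot be improved. Take two uniform bits with correlation $c$ and a constant forward latent. Suitable heads give $L+\gamma(1)=O(c^2)$. A model with one state generates independent bits, so its error is $\Omega(c)$.

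Theorem 1 is proved in Appendix A.1, using the following lemma.

### 3.2 Why Do the Errors Not Compound?

Algorithm 1 approximates a process that repeatedly replaces its past by a fresh one. For each $1\le t<T$, fix a channel that produces a finite-valued statistic $W_t$ from a prefix of length $t$. Define

$$\Delta_t=\mathbb E\,\Big\|\sqrt{p_{X_{1:t}}}-\mathbb E\big[\sqrt{p_{X_{1:t}}}\ \big|\ W_t\big]\Big\|^2,\qquad \Delta=\sum_{t<T}\Delta_t.$$

Conditional means minimize squared error. So for any map $c$ into distributions over futures,

$$\Delta_t\le\mathbb E\,h^2\big(p_{X_{1:t}},c(W_t)\big).\tag{3}$$

The **ideal chain** starts from $U_0=\emptyset$. At step $t$ it draws a token $A_t\sim P(\cdot\mid U_{t-1})$. If $t<T$, it then passes $U_{t-1}A_t$ through the channel to get $W_t$, and draws $U_t$ from the posterior law of $X_{1:t}$ given $W_t$. By induction, both $U_{t-1}A_t$ and $U_t$ have the law of $X_{1:t}$.

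**Lemma 1.** *In the ideal chain,*

$$\mathbb E\,\varphi\big(A_{1:T},(\mathsf F(U_t))_{t<T}\big)\le2\sqrt\Delta+\sqrt{\rho_T/2}.$$

*Proof.* Let $\kappa_t(u'\mid u)=\sum_wP(w\mid u)P(u'\mid w)$ be the resampling kernel. Consider the recurrent model whose states are prefixes of positive probability, with readout $P(\cdot\mid u)$ and update $\kappa_t(\cdot\mid ua)$. If $P(ua)=0$, its update is arbitrary. Let $\mu^*,\nu^*$ be its two laws. Then $\nu^*$ is the law of $(A,U)$ in the ideal chain.

*Step 1: a product of contractions.* Let $v=\sqrt P$, a unit vector indexed by complete sequences. For prefixes $u,u'$ of length $t$ and positive probability, set

$$M_t(uy,u'y)=\sqrt{\frac{P(u)}{P(u')}}\ \kappa_t(u'\mid u)=\sum_w\frac{\sqrt{P(u)}P(w\mid u)\cdot\sqrt{P(u')}P(w\mid u')}{P(w)}.$$

All other entries of $M_t$ are zero. The second expression shows that $M_t$ is symmetric and positive semidefinite. The first shows that each nonzero block is similar to a stochastic matrix. Hence $0\preceq M_t\preceq I$. Moreover,

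$$\langle v,M_tv\rangle=\sum_{u,u'}P(u)\kappa_t(u'\mid u)\langle\sqrt{p_u},\sqrt{p_{u'}}\rangle=\mathbb E\,\big\|\mathbb E[\sqrt{p_{X_{1:t}}}\mid W_t]\big\|^2=1-\Delta_t.$$

Expand $\beta=\langle v,M_1\cdots M_{T-1}v\rangle$ as a sum over paths. A path starts at a sequence $x$ and is at $u_tx_{t+1:T}$ after $t$ steps. Its weight is

$$\sqrt{P(x)}\ \prod_{t<T}\left[\sqrt{\frac{P(u_{t-1}x_t)}{P(u_t)}}\,\kappa_t(u_t\mid u_{t-1}x_t)\right]\sqrt{P(u_{T-1}x_T)}.$$

The square roots regroup as $\sqrt{P(x)\prod_{t\le T}P(x_t\mid u_{t-1})}$. The weight therefore equals $\sqrt{\mu^*(x,u)\nu^*(x,u)}$, and $\beta=\mathrm{BC}(\mu^*,\nu^*)$.

*Step 2: the union bound.* This step is the quantum union bound of Gao (2015), with a Cauchy–Schwarz proof in the style of O'Donnell and Venkateswaran (2022). Put $v_0=v$ and $v_t=M_tv_{t-1}$. By symmetry, $\beta=\langle v,v_{T-1}\rangle$. Since $0\preceq I-M_t\preceq I-M_t^2$,

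$$1-\beta=\sum_{t<T}\langle v,(I-M_t)v_{t-1}\rangle\le\sum_{t<T}\sqrt{\Delta_t}\sqrt{\|v_{t-1}\|^2-\|v_t\|^2}\le\sqrt{\Delta\,(1-\beta^2)}.$$

The last inequality telescopes and uses $\|v_{T-1}\|\ge\beta\ge0$. It follows that $1-\beta\le\Delta(1+\beta)$, so $1-\beta^2\le4\Delta$. Hence $\mathrm{TV}(\mu^*,\nu^*)\le2\sqrt\Delta$.

*Step 3: the learned readout.* Let $\nu'$ be $\nu^*$ with the readout replaced by $q_t(\cdot\mid\mathsf F(u))$. The chain rule gives $\mathrm{KL}(\nu^*\|\nu')=\rho_T$. On the support of $\nu^*$,

$$\varphi=\Big(1-\frac{\mu^*}{\nu^*}\cdot\frac{\nu^*}{\nu'}\Big)_+\le\Big(1-\frac{\mu^*}{\nu^*}\Big)_++\Big(1-\frac{\nu^*}{\nu'}\Big)_+.$$

The first term has $\nu^*$-mean $\mathrm{TV}(\mu^*,\nu^*)$. The second vanishes unless $\nu^*<\nu'$, so its mean is at most $\sum(\nu'-\nu^*)_+\le\sqrt{\rho_T/2}$. ∎

## 4 Learning the Update

A cheaper update can be sought by training a network on triples $(Z_{t-1},X_t,Z_t)$, where $Z_t=\mathsf F(X_{1:t})$. For a candidate update $K$, define its summed excess log loss on these triples:

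$$\eta=\sum_{t<T}\mathbb E\,\mathrm{KL}\big(P(Z_t=\cdot\mid Z_{t-1},X_t)\,\|\,K_t(\cdot\mid Z_{t-1},X_t)\big).$$

The value $\eta=0$ is always attained by some update, even when $Z_t$ is far from being a function of $(Z_{t-1},X_t)$.

**Theorem 2.** *For every $P$ and every BST, every latent recurrence satisfies $\mathrm{err}\le\sqrt{6(L+\eta)}$. In particular, some deterministic latent recurrence, not necessarily efficient, has error at most $\sqrt{6L}$.*

*Proof.* Use the ideal chain with $W_t=Z_t$. By (3), $\Delta_t\le\varepsilon_t$. Given the tokens and latents produced before step $t$, the prefix $U_{t-1}$ has law $P(\cdot\mid Z_{t-1})$. Tokens and latents therefore form a Markov chain with transitions $P(X_t,Z_t\mid Z_{t-1})$ and the true one-step marginals.

By the chain rule and convexity of KL, the divergence from this chain to $\nu$ is at most $\rho_T+\eta$. Now (2), Pinsker's inequality and Lemma 1 give

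$$\mathrm{err}\le2\sqrt{\textstyle\sum_t\varepsilon_t}+\sqrt{\rho_T/2}+\sqrt{(\rho_T+\eta)/2}\le2\sqrt{\textstyle\sum_t\varepsilon_t}+\sqrt2\sqrt{\rho_T+\eta}.$$

By Cauchy–Schwarz and (1), this is at most $\sqrt{6(L+\eta)}$. For the second claim, take $\eta=0$ and fix the randomness as in Section 2.2. ∎

**Why sample the next latent?** Choosing the most likely next latent can fail even as $L\to0$. Let $M$ be even and $T=3M/2+2$. The first token is a uniform $\xi\in\mathbb Z_{3M}$. The last is a sign with mean $\frac12\cos(2\pi\xi/3M)$. All others are blank.

For $t\ge1$, let $Z_t=\lfloor((\xi+t)\bmod 3M)/3\rfloor$. This locates $\xi$ among three consecutive values. With a lossless suffix encoder and optimal heads, $L=O(T/M^2)=O(1/M)$.

On a blank token the latent stays unchanged with probability $2/3$, so the most likely update never moves it. At the last position the head then decodes the opposite point of the circle, and the error tends to $1/\pi$. By Theorem 2, the sampled update has error $O(M^{-1/2})$.

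## 5 Limits of Recurrence

### 5.1 Belief States Alone Do Not Give Efficient Updates

A **black-box conversion** receives the networks only as oracles. It may preprocess them, for example by training another network, and then it runs a recurrent model. Its updates and its sampling of readouts may use the preprocessing result and make further calls.

The conversion *uses $S$ bits and $Q$ calls* if it has at most $2^S$ states at each position and makes at most $Q$ calls on every run, including preprocessing. Its computation is otherwise unlimited, and its states need not be latents.

For comparison with the BST, an **exact forward belief model** consists of an encoder $\mathsf F$ and a forward decoder. For any $j\ge t$, the decoder takes $\mathsf F(x_{1:t})$, the position $t$ and the tokens $x_{t+1:j}$, and returns $P(X_{j+1}=\cdot\mid x_{1:j})$. Its latents are exact belief states. This is an idealization of the teacher used by Kumar and Isola (2026).

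**Theorem 3.** *For all $m\ge1$ and $\ell\ge2$, there are random instances of each of the following kinds.*

*(a) A source with $V=4$, $T=\ell+1$ and $\gamma(2^{m+1})=0$, together with a BST that has $L=0$ and $(2m+1)$-bit latents in both directions.*

*(b) A source with $V=2$, $T=\ell+2m$ and $\gamma(1)=0$, together with an exact forward belief model that has $2m$-bit latents.*

*In both cases, every black-box conversion using $S$ bits and $Q\ge1$ calls satisfies*

$$\mathbb E\,\mathrm{err}\ \ge\ \frac14-12\,Q^2\,2^{-m}-4\ell Q\,2^{S-\lfloor\ell/2\rfloor}.$$

*The expectation is over the instance and the preprocessing.*

Appendix A.2 contains the proof. A sample from $P$ can be simulated with one call, so the bound also covers training on data.

In (a), take $\ell=8m$, $S=2m+1$ and $n=2^{m+1}$. For large $m$, expected error below $1/8$ requires $\Omega(\sqrt n)$ calls. Theorem 1 achieves it with $\mathrm{poly}(n)$ calls.

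In (b), take $\ell=m^c$ for any integer $c\ge2$. A conversion with polynomially many calls and expected error below $1/8$ must keep $(1/2-o(1))T$ bits. On the same source, Theorem 1 with $n=1$ converts *any* BST with sufficiently small $L$, using polynomially many calls and no extra state. The forward model knows the exact belief, but it cannot search for a past that leads to a given future.

### 5.2 A Small Average Loss Does Not Suffice

Training minimizes an average over pairs, while our bounds use the sum. One might hope that a small average loss at least gives a recurrent model with small loss per token. This fails even with quadratically more memory.

**Theorem 4.** *There is a constant $\alpha>0$ such that the following holds for all large $d$ and all $T\le2^{\alpha d}$. Some source with $V=2^{d+1}$ has a BST with $(d+1)$-bit latents and $L\le2(d+2)^2$. Its expected next-token loss at position $t$ is at most $d\log2+2^{d+1-t}$. Every recurrent model with at most $d^2/25$ bits of state has expected loss at least $(d+1)\log2-O(2^{-\alpha d})$ at every position when reading this source.*

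For $T=\lfloor2^{\alpha d}\rfloor$, the average excess BST loss is exponentially small, yet recurrence costs almost one bit per token. Appendix A.3 derives this from Raz's memory lower bound for parity learning.

## 6 Other Related Work

**Latent dynamics.** Teoh et al. (2025) show that exact next-token and next-latent consistency imply belief states. We go in the other direction and allow errors. Kumar and Isola (2026) regress one-step updates on latents trained to predict the future. They argue that the two stages can in principle be separated, and add an on-policy phase to correct drift. Wang, Cai and Hong (2026) point out that one-step regression identifies only a conditional mean. Subramanian et al. (2022) bound control loss for approximate information states under one-step accuracy conditions.

Feng and Meng (2026) study the memory gap between describing and maintaining a predictive state. Their lower bound for generation sums quantization errors over time, and their corresponding constructions are for positive hidden Markov models. Theorem 2 gives an upper bound for arbitrary sources in terms of whole-future errors. Theorem 3 exhibits a gap that is purely computational.

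**Causal states.** Exact minimal predictive states can be updated recursively (Shalizi and Crutchfield, 2001). Crypticity, and the idea of passing between forward and reverse states through their conditional laws, are due to Crutchfield, Ellison and Mahoney (2009) and Ellison, Mahoney and Crutchfield (2009). To our knowledge, crypticity has not previously been tied to the query cost of an update.

**Learning from queries.** Kakade et al. (2023) and Liu and Moitra (2024) learn sequence models from forward conditional queries, at a cost polynomial in the rank of the prefix–future matrix. In the group example of Section 2.3, that rank can be the order of the group, while our list size is one.

**Techniques.** Passing from an approximation at each cut to a global one is familiar for tensor trains (Oseledets, 2011), where the output is a signed linear model. Sampling a future and then a past is a Gibbs step, as in data augmentation (Tanner and Wong, 1987). The proof of Theorem 3 combines the generic-group method of Shoup (1997) with a count of memory states.

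## 7 Conclusion

A BST with small summed loss determines an accurate recurrence on its own latents. The Prev head supplies a future, the Next head supplies a past, and their losses control the error. The worst-case black-box cost is polynomially related to the ambiguity that the future leaves about the belief.

Three questions remain open. The best exponent of $n$ lies between $1/2$ and $3$. Our lower bound does not cover conversions that inspect the weights. Finally, Theorem 4 shows that guarantees for large summed loss need further assumptions on the source, and we have not identified the weakest such assumptions.

## A Remaining Proofs

### A.1 Proof of Theorem 1

**Lemma 2.** *Let $p,r$ be distributions on a set of size $H$.*

*(a) For $N\ge1$, $\ \sum_ip_i(1-r_i)^N\le H/N+2\,\mathrm{KL}(p\|r)$.*

*(b) If $0\le g\le2$, then $\mathbb E_r\,g\le2\,\mathbb E_p\,g+4\,\mathrm{KL}(p\|r)$.*

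*Proof.* For (a), use $p_i\le2r_i+2(\sqrt{p_i}-\sqrt{r_i})^2$, together with $r_i(1-r_i)^N\le1/(eN)$ and $h^2\le\mathrm{KL}$. For (b), use $r_i\le2p_i+2(\sqrt{p_i}-\sqrt{r_i})^2$. ∎

We apply Lemma 1 to the following channel. Given a prefix $u$ of length $t$, draw $Y\sim p_u$. Run step 2 of Algorithm 1 with this $Y$, and let $\Omega$ be the landmarks and their futures. Write $\mathrm{cell}(u)=\mathrm{cell}(\mathsf F(u_{1:t-1}),u_t)$. The channel outputs

$$W_t=(Y,\Omega,\mathrm{cell}(u)).$$

Given $Y$, the variable $\Omega$ is independent of the prefix. The posterior given $W_t$ is therefore $P(X_{1:t}=\cdot\mid Y)$, conditioned on the reported cell.

**Step 1: the channel loses little.** Fix $t$, let $U$ have the law of $X_{1:t}$, and pass it through the channel. Then $(U,Y)$ has the law of $(X_{1:t},X_{t+1:T})$.

Let $\tilde D_u$ be the law $D_{u_{1:t-1}}$ conditioned on its first token being $u_t$, with that token removed. This is almost surely defined because $L<\infty$. By the chain rule,

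$$\mathbb E\,h^2(p_U,\tilde D_U)\le\mathbb E\,\mathrm{KL}(p_U\|\tilde D_U)\le\varepsilon_{t-1}.\tag{4}$$

Put $g(u,u')=h^2(\tilde D_u,D_{u'})\in[0,2]$.

*The chosen landmark is nearly the closest.* Up to a positive factor independent of $i$, the score of landmark $i$ is

$$\hat\beta_i=\frac1k\sum_l\sqrt{\tilde D_U(Y_{il})/D_{C_i}(Y_{il})}.$$

Given $U$ and the landmarks, its mean is $\beta_i=\mathrm{BC}(\tilde D_U,D_{C_i})$. Each summand has second moment at most one, so the variance is at most $1/k$. Thus $\mathbb E\max_i|\hat\beta_i-\beta_i|\le\sqrt{J/k}\le\theta$. Since $g(U,C_i)=2-2\beta_i$,

$$\mathbb E\,g(U,C_{\mathrm{cell}(U)})\le\mathbb E\min_ig(U,C_i)+4\theta.\tag{5}$$

*Some landmark is close.* Fix lists attaining $\gamma_t=\gamma_t(n)$. Given $Y$, assign each prefix $u$ to one of $n$ *classes*, according to which $c_i(Y)$ is nearest to $p_u$. Break ties by index, and assign prefixes of probability zero arbitrarily.

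Let $U'$ be drawn from $R_t(\cdot\mid Y)$ conditioned on the class of $U$. Let $U''$ be drawn from $P(\cdot\mid Y)$ conditioned on the same class. By the chain rule, the expected KL divergence between the true and learned class probabilities is at most $\rho_t$. The same holds for the laws within the class.

Lemma 2(a) shows that no landmark shares the class of $U$ with probability at most $n/J+2\rho_t\le\theta+2\rho_t$. If some landmark does, the first such landmark has the law of $U'$, given $(U,Y)$. With Lemma 2(b),

$$\mathbb E\min_ig(U,C_i)\le2\theta+4\rho_t+\mathbb E\,g(U,U')\le2\theta+8\rho_t+2\,\mathbb E\,g(U,U'').\tag{6}$$

The pair $(U'',Y)$ has the same law as $(U,Y)$, and the two prefixes share their nearest list entry $c$. Apply the triangle inequality for $h$ along

$$\tilde D_U,\quad p_U,\quad c,\quad p_{U''},\quad D_{U''}.$$

There are four links, so

$$\mathbb E\,g(U,U'')\le4(\varepsilon_{t-1}+2\gamma_t+\varepsilon_t).\tag{7}$$

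The law $D_{C_{\mathrm{cell}(U)}}$ is a function of $W_t$. Combining (3)–(7) gives

$$\Delta_t\le2\varepsilon_{t-1}+2\,\mathbb E\,g(U,C_{\mathrm{cell}(U)})\le12\theta+16\rho_t+18\varepsilon_{t-1}+16\varepsilon_t+32\gamma_t.$$

Set $\Lambda=L+\gamma(n)+\delta$. Summing over $t$ and using (1), we get $\Delta\le34\Lambda$.

**Step 2: replacing true conditionals by learned ones.** The *learned chain* is the ideal chain with three substitutions.

| Variable | Ideal chain | Learned chain | Expected KL under the ideal chain |
|---|---|---|---|
| $A_t$ | $P(\cdot\mid U_{t-1})$ | $q_t(\cdot\mid\mathsf F(U_{t-1}))$ | $\rho_T$, summed over $t$ |
| $Y$ | $p_{U_{t-1}A_t}$ | $\tilde D_{U_{t-1}A_t}$ | at most $\varepsilon_{t-1}$ |
| $U_t$ | $P(\cdot\mid Y)$ given the cell | $R_t(\cdot\mid Y)$ given the cell | at most $\rho_t$ |

The last bound is the chain rule for the partition into cells, which is fixed once $\Omega$ is given. The conditional law of $\Omega$ is the same in both chains. Conditionals on events of probability zero are defined arbitrarily.

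In both chains, add two conditionally independent *failure flags* at each step $t<T$. They are raised with probabilities

$$\big(1-D_{U_{t-1}}(\text{first token is }A_t)\big)^N\qquad\text{and}\qquad\big(1-R_t(\text{cell of }U_{t-1}A_t\mid Y)\big)^N.$$

The flags have the same conditional laws in both chains, so they add no divergence. By (1), the KL divergence from the ideal chain to the learned chain is at most

$$\rho_T+\sum_{t=1}^{T-1}(\varepsilon_{t-1}+\rho_t)\le L.$$

In the ideal chain, Lemma 2(a) and data processing bound the two flag probabilities by $V/N+2\varepsilon_{t-1}$ and $J/N+2\rho_t$. Some flag is therefore raised with probability at most $\delta+2L$.

**Step 3: conclusion.** In rejection sampling, the accepted value is independent of the number of trials. The flags have exactly the probabilities that the two loops run out. Hence the generating law $\nu$ of Algorithm 1 can be coupled to the learned chain so that their tokens and latents agree unless a flag is raised.

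Let $\psi\in[0,1]$ equal $1$ if a flag is raised and $\varphi$ otherwise. By (2), Pinsker's inequality and Lemma 1,

$$\mathrm{err}\le\mathbb E_{\rm learned}\,\psi\le\mathbb E_{\rm ideal}\,\psi+\sqrt{L/2}\le2\sqrt{34\Lambda}+2\sqrt{L/2}+\delta+2L.$$

For $\Lambda\le1$, this is at most $(2\sqrt{34}+\sqrt2+2)\sqrt\Lambda<16\sqrt\Lambda$. For $\Lambda>1$ the bound is trivial.

An update computes at most $N+1$ cells, each with $O(JkT)$ calls, and this dominates the sampling. Substituting the parameters into $O(NJkT)$ gives the stated cost. ∎

### A.2 Proof of Theorem 3

Draw independent uniform vectors $g_1,\dots,g_\ell\in\mathbb F_2^m$. Also draw independent uniform injections $\sigma_0,\dots,\sigma_\ell,\tau_1,\dots,\tau_\ell$ from $\mathbb F_2^m$ to $\{0,1\}^{2m}$. Their values are called *labels*. Define three oracles:

- $\mathrm{pre}(c_{1:t})=\sigma_t(\sum_{i\le t}c_ig_i)$, for $0\le t\le\ell$.
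- $\mathrm{suf}(c_{t+1:\ell})=\tau_t(\sum_{i>t}c_ig_i)$, for $1\le t\le\ell$.
- $\mathrm{join}(t,\sigma_{t-1}(v),e,\tau_t(v'))=\sigma_\ell(v+eg_t+v')$, for a bit $e$ and $1\le t\le\ell$. The answer is $\bot$ if either label argument is outside the range of its injection.

Let $f(b)$ be the first bit of $\mathrm{pre}(b)$, for $b\in\mathbb F_2^\ell$.

**Lemma 3.** *Suppose an algorithm reads a uniform $b\in\mathbb F_2^\ell$ once with $S$ bits of state. It may preprocess and may use a shared random string, and it makes at most $Q\ge1$ oracle calls in total. Then it outputs $f(b)$ with probability at most*

$$\tfrac12+6Q^22^{-m}+4\ell Q\,2^{S-\lfloor\ell/2\rfloor}.$$

*Proof.* A call is *long* if it is a pre call containing the first $\lfloor\ell/2\rfloor$ bits of $b$, or a suf call containing the last $\lfloor\ell/2\rfloor$ bits, in their correct positions.

Fix the oracles and the random string. The calls at each step are then determined by the position, the state and the current bit. Including preprocessing and output, at most

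$$Q(1+2\ell2^S+2^S)\le4\ell Q2^S$$

calls can occur over all inputs. Each is long for at most a $2^{-\lfloor\ell/2\rfloor}$ fraction of inputs. So a long call occurs with probability at most $4\ell Q2^{S-\lfloor\ell/2\rfloor}$.

Next consider a *symbolic game*. Each new prefix or suffix string receives a fresh uniform label. A join call at $t$ checks whether its arguments were previously issued to a prefix $c_{1:t-1}$ and a suffix $c_{t+1:\ell}$. If so, it returns the prefix label of $c_{1:t-1}\,e\,c_{t+1:\ell}$, resolving any ambiguity arbitrarily. Otherwise it returns $\bot$.

End both games with an extra call $\mathrm{pre}(b)$, made after the algorithm answers. Fix $b$ and the random string. A transcript is *bad* if some fresh label equals a $2m$-bit string that occurred earlier in it. In the symbolic game this has probability at most $3Q(Q+1)4^{-m}\le3Q^22^{-m}$.

A good symbolic transcript with $j$ fresh labels has probability $4^{-mj}$. The real game produces that transcript whenever three events hold.

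1. Distinct labeled strings of the same kind and length have distinct sums. This fails with probability at most $\binom{Q+1}2 2^{-m}\le Q^22^{-m}$.
2. The injections take the prescribed values at these sums. Given any vectors $g_i$ satisfying event 1, this has probability at least $4^{-mj}$.
3. Each join argument not previously issued for its injection lies outside that injection's range. There are at most $2Q$ such arguments, and none is issued later because the transcript is good. Given events 1 and 2, each lies in the range with probability at most $2^{-m}$.

Thus every good transcript has real probability at least $1-3Q^22^{-m}$ times its symbolic probability. The games are within $6Q^22^{-m}$ in total variation.

In the symbolic game, the algorithm can obtain the label of $b$ in only two ways. It can call $\mathrm{pre}(b)$, or it can join the labels of $b_{1:t-1}$ and $b_{t+1:\ell}$. One of these two strings has length at least $\lfloor\ell/2\rfloor$, so both ways need a long call. Without a long call, the final label is fresh and the answer is correct with probability $1/2$. Adding the three terms proves the lemma. ∎

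**Part (a).** Tokens are pairs of bits $(b_t,r_t)$. Let $P$ be uniform on the sequences of length $\ell+1$ satisfying

$$\sum_{t=1}^{\ell+1}r_t=f(b_{1:\ell})\pmod 2.$$

For $t\le\ell$, the forward latent is $\mathrm{pre}(b_{1:t})$ together with the parity of $r_{1:t}$. For $1\le t\le\ell$, the backward latent of $x_{t+1:T}$ is $\mathrm{suf}(b_{t+1:\ell})$ together with the parity of $r_{t+1:T}$. The latents $\mathsf B(\emptyset)$ and those of complete sequences are constant.

If a gap contains at least two tokens, each of them is conditionally uniform, and the heads say so. If the gap is the single position $t\le\ell$, then $b_t$ is uniform and two join calls give the required $r_t$ for each value of $b_t$. If the gap is the last position, $f(b_{1:\ell})$ is read from the forward latent. The heads return the uniform law when a join returns $\bot$. Hence $L=0$.

The belief at position $t$ is determined by $\sum_{i\le t}b_ig_i$ and one parity bit. Therefore $\gamma(2^{m+1})=0$.

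**Part (b).** The sequence is a uniform $b\in\mathbb F_2^\ell$ followed by the $2m$ bits of $\mathrm{pre}(b)$. The latent at position $t$ is $\mathrm{pre}(b_{1:\min(t,\ell)})$.

The decoder predicts uniformly on the first $\ell$ positions. After that it needs $\mathrm{pre}(b)$. This is either its input latent, or is obtained from that latent with one suf call and one join call. The model is therefore exact.

For $t<\ell$, the future determines $\sum_{i\le\ell}b_ig_i$ and $b_{t+1:\ell}$. It thus determines $\sum_{i\le t}b_ig_i$, and with it the belief. For $t\ge\ell$, the belief is the point mass at the future. Hence $\gamma(1)=0$.

**The bound.** In both parts, one network call costs at most two oracle calls. Run the converted model on $b$ and sample its next token. In (a), take $r_{1:\ell}$ from the shared random string.

The sampled token gives a guess for $f(b)$. By the belief-tracking property of Section 2.2, the guess is correct with probability at least $1-2\,\mathbb E\,\mathrm{err}$. Lemma 3 with $2Q$ calls gives the stated inequality. ∎

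### A.3 Proof of Theorem 4

Draw a uniform $\xi\in\mathbb F_2^d$ and independent uniform vectors $a_t\in\mathbb F_2^d$. Let $X_t=(a_t,\langle a_t,\xi\rangle)$. We use the following result.

> **Theorem (Raz, 2016).** For every $c<1/20$ there is $\alpha>0$ such that any branching program of width at most $2^{cd^2}$ that reads at most $2^{\alpha d}$ of these samples outputs $\xi$ with probability $O(2^{-\alpha d})$.

**The BST.** Each encoder outputs $\xi$ if the vectors in its input span $\mathbb F_2^d$, and a special symbol otherwise. If either latent contains $\xi$, the heads return the exact conditional. Otherwise they return the uniform law, at an excess loss of at most $\log2$.

A set of $i$ uniform vectors fails to span with probability at most $\min(1,2^{d-i})$. These bounds sum to $d+2$ over $i\ge0$. The prefix and suffix vectors are independent, so $L\le2(d+2)^2\log2$. The same estimate with $i=t-1$ bounds the next-token loss.

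**Recurrent models.** Fix the model's randomness, and let $\pi$ be the posterior of $\xi$ given its state before position $t$. Raz's theorem with $c=1/25$ gives $\mathbb E\max_\xi\pi(\xi)=O(2^{-\alpha d})$.

The vector $a_t$ is uniform and independent of that state. Given the state and $a_t$, the last bit of $X_t$ has bias $\hat\pi(a_t)=\sum_\xi\pi(\xi)(-1)^{\langle a_t,\xi\rangle}$. Its entropy is at least $\log2-\hat\pi(a_t)^2$, since KL divergence is at most $\chi^2$ divergence. By Parseval's identity,

$$\mathbb E_a\,\hat\pi(a)^2=\sum_\xi\pi(\xi)^2\le\max_\xi\pi(\xi).$$

The entropy of $X_t$ given the state is therefore at least $(d+1)\log2-O(2^{-\alpha d})$. This bounds the loss of every readout from below. Averaging over the model's randomness completes the proof. ∎
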